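# On the optimal forecasting error for an outbreak reported at equally spaced times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an outbreak can be forecast from daily or weekly counts when its model is unknown. We allow deterministic multigroup mass-action models with time-independent coefficients and no reinfection, and assume that the outbreak emerges exponentially at a rate at most $r$. Let $\Delta$ be the reporting interval, $\delta$ the relative noise level and $h$ the lead time, with $rh$ bounded away from zero. Up to factors polynomial in $1+E$, the minimax relative error in the cumulative count at time $h$ is $e^{-E}$, where

$$E=\frac{2}{r\Delta}\int_0^{\varphi}\arcsin(e^{-rh}\cos\psi)\,d\psi,\qquad \varphi=\min\Big\{\frac\pi2,\ \frac{r\Delta}{\pi}\log\frac1\delta\Big\}.$$

For Poisson counts with $n$ expected cases to date, the same holds with $\delta=n^{-1/2}$. The exponent stops growing at $n=\exp(\pi^2/(r\Delta))$, and even exact counts for the entire past do not determine the future. The upper bound is attained by an explicit formula that solves no differential equation. The lower bound already holds for an SIR model with known rates and cases reported on removal, whose susceptibility density has a power-law tail and is known up to an arbitrarily small relative error. It also holds for small perturbations of the Richards equation with shape parameter $a<1$.

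**Keywords:** epidemic forecasting, ill-posed problems, optimal recovery, analytic continuation

## 1. Introduction

### 1.1. Scope

Smirnova and Bakushinsky [14] developed their predictor–corrector algorithm to make stable estimates and forecasts for an emerging outbreak. They fit Richards and SIRD models to daily counts. For the Richards model, they stop when the fit is good, solve forward in time, and measure uncertainty by a Poisson bootstrap. Several of the resulting forecast bundles miss the later data. Their paper closes by observing that the model itself is uncertain and proposing to learn it.

This raises a question that does not depend on the optimization method. If the model is unknown, how much do the reported counts say about the future? We answer it for a class containing the standard mass-action models. The answer is an explicit function of the growth rate, the noise level, the reporting interval and the lead time.

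### 1.2. Forecasting problem

Let $t=0$ be the present and let $C(t)$ be the expected cumulative number of reported cases. We consider Kermack–McKendrick models [7, 9] with finitely many groups:

$$y_i(t)=\sum_j\int_{(0,\infty)}\Phi_j(y_j(t-s))\,A_{ij}(ds),\qquad \Phi_j(y)=\int(1-e^{-\xi y})\,\pi_j(d\xi),\tag{1.1}$$

$$C(t)=\sum_j\int_{[0,\infty)}\Phi_j(y_j(t-s))\,R_j(ds).\tag{1.2}$$

Here $y_i$ is the cumulative force of infection on group $i$, $\pi_i$ is its distribution of susceptibility, and $\Phi_i(y_i)$ is the fraction infected so far. The measures $A_{ij}$ describe contacts and infectivity. The measures $R_j$ describe group sizes, under-reporting and reporting delays. SI, SIR and SEIR models with constant rates have this form, as do their versions with several stages or age groups. None of these ingredients is known to the forecaster.

The expected counts are

$$d_k=C(-k\Delta)-C(-(k+1)\Delta),\quad k\ge0,\qquad n=C(0)=\sum_kd_k.$$

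We treat two kinds of data $d^\delta$, both with a known noise level $0<\delta\le1/e$.

- **(D)** Deterministic noise: $|d_k^\delta-d_k|\le\delta d_k$ for all $k$.
- **(P)** Poisson noise: the $d_k^\delta$ are independent Poisson variables with means $d_k$, and $\delta=n^{-1/2}$.

A forecast $\widehat C$ of $C(h)$ incurs the loss

$$L(\widehat C,C(h))=\min\{1,|\log(\widehat C/C(h))|\}.$$

For a class $\mathcal M$ of curves, $\operatorname{err}(\mathcal M)$ is the infimum over all forecasting rules of the supremum of the loss over $C\in\mathcal M$ with $C(0)=n$. We use the worst admissible noise in case (D) and the expected loss in case (P).

### 1.3. Proposed algorithm

The algorithm regularizes by choosing which cumulative counts to use. For a parameter $\lambda\ge2$, set

$$\varphi=\min\Big\{\frac\pi2,\frac{r\Delta\lambda}\pi\Big\},\qquad \mu(t)=\frac2{\pi\Delta}\arcsin\min\Big\{1,\frac{\sin\varphi}{\sqrt{1-e^{2rt}}}\Big\},\quad t<0.\tag{1.3}$$

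Define $s_j\le0$ by $\int_{s_j}^0\mu=j$ for $j=0,1,\dots$, and round it to the reporting time $t_j=\Delta\lceil s_j/\Delta\rceil$. Keep the *nodes* $t_0=0,\dots,t_J$ that lie in $[-2\lambda/r,0]$. Put

$$\zeta_j=\tanh\frac{r(h-t_j)}2,\qquad w_j=(1-\zeta_j)(1-\zeta_j^2)\prod_{i\ne j}\zeta_i\coth\frac{r(t_j-t_i)}2,\qquad W=\sum_jw_j.\tag{1.4}$$

Let $X_j$ be the total count reported up to time $t_j$, increased by one in case (P). The forecast is

$$\widehat C=\prod_{j=0}^JX_j^{\,w_j/W},\qquad\text{with }\ \lambda=\max\{2,\ell-4\log\ell\},\quad \ell=\log(1/\delta).\tag{1.5}$$

If $W<1/2$, we take $\widehat C=X_0$ instead.

### 1.4. Main results

The upper bound concerns a large class $\mathcal A_r$.

**Condition A (mass-action outbreaks, $\mathcal A_r$).** The curve $C$ is given by (1.1) and (1.2). All measures are nonnegative, the $R_j$ are finite and not all zero, and the $\pi_j$ are probability measures on $[0,\infty)$ with mean one. The solution $y$ is nonnegative and locally bounded on $\mathbb R$, and

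$$y(t)=ve^{\rho t}+O(e^{(\rho+\eta)t})\quad\text{as }t\to-\infty,$$

for some $0<\rho\le r$, some $\eta>0$ and some vector $v$ with positive entries.

The lower bound concerns two small classes. Both consist of curves $C=Ny$, where $N>0$ and $y$ is a positive increasing solution of a scalar equation $y'=f(y)$ with $y(-\infty)=0$. Fix any $\varepsilon\in(0,1)$.

**Condition B (SIR with nearly known susceptibility, $\mathcal S$).** Fix $\beta>\gamma>0$ with $\beta-\gamma=r$. Fix a probability density $p_0$ on $(0,\infty)$ with mean one, lying between two positive multiples of $(1+\xi)^{-m}$ for some $m>2$. Then

$$f(y)=\beta\int_0^\infty(1-e^{-\xi y})p(\xi)\,d\xi-\gamma y,$$

where $p$ is any probability density with mean one and $|p-p_0|\le\varepsilon p_0$.

This is the SIR model with transmission rate $\beta$, removal rate $\gamma$ and susceptibility density $p$. The number of removed individuals is proportional to $y$, so $C$ counts cases reported on removal, or deaths.

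**Condition C (nearly Richards growth, $\mathcal R$).** Fix $a\in(0,1)$ and put $p_0(\xi)=a\xi^{-1-a}/\Gamma(1-a)$. Then

$$f(y)=ry(1-b(y)),\qquad b(y)=\int_0^\infty(1-e^{-\xi y})p(\xi)\,d\xi,$$

where $|p-p_0|\le\varepsilon p_0$ and $b(1)=1$.

For $p=p_0$ one has $b(y)=y^a$, which gives the Richards equation with final size $N$.

For $0\le\lambda\le\infty$, with $\varphi$ as in (1.3), define

$$E(\lambda)=\frac2{r\Delta}\int_0^\varphi\arcsin(e^{-rh}\cos\psi)\,d\psi,\qquad E=E(\log(1/\delta)).\tag{1.6}$$

Fix $h_0>0$ and assume $rh\ge h_0$. Theorem 2.8 states that, for both kinds of noise and for $\mathcal M=\mathcal A_r$, $\mathcal S$ or $\mathcal R$,

$$c^{-1}(1+E)^{-c}e^{-E}\le\operatorname{err}(\mathcal M)\le c(1+E)^ce^{-E}.\tag{1.7}$$

The constant $c$ does not depend on $n$, $\delta$, $\Delta$ or $h$, and formula (1.5) attains the upper bound. Three consequences follow.

1. The exponent is the same for an almost completely known model as for an arbitrary mass-action model.
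2. Once $\delta\le\exp(-\pi^2/(2r\Delta))$, more accurate data do not improve the exponent. Theorem 2.7 gives two different outbreaks with exactly the same expected counts in every past reporting period.
3. The error is small precisely when $rh$ lies well below $\log\Lambda$, where $\Lambda=2\sin\varphi/(r\Delta)$ (corollary 2.9). Since $\Lambda\le2/(r\Delta)$, a fixed reporting interval gives a bounded forecasting horizon, however many cases are observed.

### 1.5. Related work and outline of the paper

Limits on epidemic prediction have mostly been studied within a given parametric model. Castro et al [5] demonstrate the sensitivity of early forecasts. Baek et al [1] show that unbiased estimation of the population size $N$ in stochastic Bass and SIR models needs at least of order $N^{2/3}$ observations.

Barbour and Reinert [2] express the epidemic curve through the Laplace transform of a branching process limit. Lemma 2.1 is a version of the analyticity that this implies. The reduction of heterogeneous susceptibility to a scalar nonlinearity is standard [10].

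The closest quantitative result is due to Brown and Grabovsky [3]. For completely monotone functions known to accuracy $\delta$ on all of $[0,1]$, they show that the extrapolation error at a fixed $x\ge1$ is $\delta^{(2/\pi)\arcsin(1/x)+o(1)}$. This is the limit $\Delta\to0$ of (1.6), with $x=e^{rh}$. In that limit the horizon has order $\log\log(1/\delta)$, as one expects from [3] and from Trefethen's analysis of continuation along a strip [15]. Demanet and Townsend [6] treat equally spaced samples under an oversampling condition, under which the spacing does not affect the error. The failure of sparse samples to determine a Laplace transform is classical [8].

The contribution here is the joint law (1.6), uniform in the lead time and covering the whole passage from dense to sparse reporting, together with a matching lower bound inside nonlinear epidemic models. We borrow three ideas: Blaschke products in optimal recovery [11], equilibrium measures constrained by a grid [12, 13], and superposition of equilibrium measures [4].

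Section 2 contains the proofs. Section 3 applies the results to the models of [14], and section 4 discusses their limits.

## 2. Proofs of main results

In the lemmas and derivations we rescale time so that $r=1$, and we assume $h\ge h_0$. The letter $c$ denotes positive constants that depend only on $h_0$ and, where $\mathcal S$ or $\mathcal R$ is involved, on $\varepsilon$, $p_0$ and $\beta/\gamma$.

Let $\mathcal P_r$ be the set of positive nondecreasing functions on $\mathbb R$ that vanish at $-\infty$ and extend analytically, with positive real part, to the strip

$$\Omega_r=\{t:|\operatorname{Im}t|<\pi/(2r)\}.$$

For real $t$ and $s$, the Green function of $\Omega_1$ is $G(t-s)$, where $G(u)=\log\coth(|u|/2)$. For $u>0$ we have

$$2e^{-u}\le G(u)\le\log(1+2/u),\qquad G'(u)=-1/\sinh u.\tag{2.1}$$

Given nodes $t_j\le0$, we write

$$Z=\sum_jG(h-t_j),\qquad P(t)=\prod_j\tanh\frac{|t-t_j|}2,$$

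and let $P_i(t)$ be the same product with the $i$th factor omitted. Thus $P(h)=e^{-Z}$.

### 2.1. Auxiliary lemmas

**Lemma 2.1.** *One has $\mathcal A_1\subset\mathcal P_1$. Every $C\in\mathcal P_1$ satisfies $C'/C\le1$ on $\mathbb R$, and hence $C(t)\ge C(0)e^t$ for $t\le0$.*

**Proof.** Let $\widehat A(z)$ be the matrix with entries $\int e^{-zs}A_{ij}(ds)$. Since $\Phi_j'(0)=1$, we have $e^{-\rho t}\Phi_j(y_j(t))\to v_j$ as $t\to-\infty$. Multiplying (1.1) by $e^{-\rho t}$ and letting $t\to-\infty$ gives $\widehat A(\rho)v=v$. The measures $A_{ij}$ have no mass at zero, so $\widehat A(\rho+\eta)v\le qv$ componentwise for some $q<1$.

Put $y^{(0)}=ve^{\rho t}$, and obtain $y^{(k+1)}$ by inserting $y^{(k)}$ into the right side of (1.1). Each $\Phi_j$ maps the open right half-plane into itself, is 1-Lipschitz there, and vanishes at zero. By induction, the components of $y^{(k)}$ are nondecreasing on $\mathbb R$ and analytic in $\Omega_\rho$, with positive real part and $|y_i^{(k)}(t)|\le v_ie^{\rho\operatorname{Re}t}$.

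For each $T$, condition A gives $M_T$ such that $|y-y^{(0)}|\le M_Tve^{(\rho+\eta)t}$ on $(-\infty,T]$. The Lipschitz bound then gives

$$|y-y^{(k)}|\le q^kM_Tve^{(\rho+\eta)t},\qquad t\le T.$$

By Vitali's theorem, $y$ extends analytically to $\Omega_\rho\supset\Omega_1$. Its components are nonconstant with nonnegative real part, so their real parts are positive. Formula (1.2) now gives $C\in\mathcal P_1$.

The last assertion is the Schwarz–Pick inequality for the self-map $z\mapsto C(\log z)$ of the right half-plane. ∎

Under condition B, fix a number $a\in(0,\min\{1,m-2\})$. Under condition C, put $m=2$.

**Lemma 2.2.** *Under condition B or C, one has $f(y)=y(1-b(y))$ with $0\le b(y)\le cy^a$. Moreover, $\mathcal S\cup\mathcal R\subset\mathcal A_1$.*

**Proof.** The bound on $b$ is immediate under condition C. Under condition B it follows from $0\le e^{-u}-1+u\le u^{1+a}$ for $u\ge0$. As $t\to-\infty$, we first obtain $y=O(e^{t/2})$. Therefore $(\log y-t)'=O(e^{at/2})$, and

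$$y=ve^t(1+O(e^{at/2})),\qquad v>0.$$

Under condition B, integrating the equation gives (1.1) and (1.2) with $A(ds)=\beta e^{-\gamma s}ds$ and $R=NA$.

Under condition C, define $\Phi:[0,\infty)\to[0,1)$ by $\Phi'=1-b(\Phi)$ and $\Phi(0)=0$. We claim that $(-1)^k\Phi^{(k+1)}\ge0$ on $(0,\infty)$ for all $k\ge0$. Suppose that this holds up to $k$. Since $b'$ is completely monotone, Faà di Bruno's formula gives $(-1)^i(b'\circ\Phi)^{(i)}\ge0$ for $i\le k$. Differentiating $-\Phi''=(b'\circ\Phi)\Phi'$ a further $k$ times proves the claim for $k+1$.

By Bernstein's theorem, $1-\Phi$ is the Laplace transform of a probability measure, whose mean is $\Phi'(0)=1$. Put $z(t)=\int_{-\infty}^ty$. Then $dy/dz=1-b(y)$, so $y=\Phi(z)$ and

$$z(t)=\int_0^\infty\Phi(z(t-s))\,ds,\qquad C=N\Phi(z).$$

This is an SI model satisfying condition A. ∎

The next lemma is the source of formula (1.6).

**Lemma 2.3.** *For $\lambda\ge2$, the nodes of section 1.3 are reporting times separated by at least $\vartheta=\lambda^{-2}/2$. In particular, $J\le4\lambda^3$. They satisfy*

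$$|Z-E(\lambda)|\le c,\qquad 1/P_j(t_j)\le c\lambda^2e^\lambda.\tag{2.2}$$

*Let $t\in[-\lambda,0]$. If $t$ is a reporting time other than a node, or if $\Delta\le\lambda^{-2}$, then*

$$P(t)\le c\lambda^4e^{-\lambda},\qquad P_i(t)\le c\lambda^6e^{-\lambda}\quad\text{for all }i.\tag{2.3}$$

**Proof.** *Step 1: the potential of $\mu$.* For real $t$,

$$\int_{-\infty}^0\frac{G(t-s)}{\sqrt{1-e^{2s}}}\,ds=\pi\arcsin\min\{1,e^{-t}\}.\tag{2.4}$$

To see this, consider $\omega(t)=\frac2\pi\operatorname{Re}\arcsin e^{-t}$. It is bounded and harmonic in $\Omega_1\setminus(-\infty,0]$, equals one on the slit, and vanishes on the two boundary lines. Its normal derivative on either side of the slit has modulus $\frac2\pi(1-e^{2s})^{-1/2}$. Thus $\omega$ is superharmonic in $\Omega_1$, with Riesz density $\frac2{\pi^2}(1-e^{2s})^{-1/2}$. Its greatest harmonic minorant is zero, so the Riesz decomposition gives (2.4).

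The substitution $x=\sin\psi$ shows that

$$\mu(s)=\frac2{\pi\Delta}\int_0^\varphi\frac{\mathbf 1\{e^s<\cos\psi\}}{\sqrt{1-e^{2s}/\cos^2\psi}}\,d\psi.$$

Extend $\mu$ by zero to $s\ge0$. Translating (2.4) by $\log\cos\psi$ and integrating gives

$$U(t):=\int G(t-s)\mu(s)\,ds=\frac2\Delta\int_0^\varphi\arcsin\min\{1,e^{-t}\cos\psi\}\,d\psi.\tag{2.5}$$

In particular, $U(h)=E(\lambda)$ and $U\le\pi\varphi/\Delta\le\lambda$.

*Step 2: rounding.* From (1.3) and $\arcsin x\le\pi x/2$,

$$\mu(t)\le\frac1\Delta,\qquad\mu(t)\le\frac\lambda{\pi\sqrt{1-e^{2t}}}.$$

The second bound gives $\int_I\mu\le\lambda|I|^{1/2}$ for intervals of length at most one. Hence $s_j-s_{j+1}\ge\max\{\Delta,\lambda^{-2}\}$, and

$$t_j-t_{j+1}\ge\max\{\Delta,\lambda^{-2}-\Delta\}\ge\vartheta.$$

Consider the whole sequence $(t_j)_{j\ge0}$, before truncation. Since $s_j\le t_j\le s_{j-1}$ for $j\ge1$, the number of its points in $[t,\infty)$ exceeds $\int_t^\infty\mu$ by an amount in $[0,2]$. The number in any interval $I$ therefore differs from $\int_I\mu$ by at most two.

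Put $G_u=\min\{G,G(u)\}$. Its superlevel sets are intervals, so

$$\Big|\sum_{j\ge0}G_u(t-t_j)-\int G_u(t-s)\mu(s)\,ds\Big|\le2G(u).\tag{2.6}$$

Also, $G(\vartheta)\le2\log\lambda+2$, and

$$0\le\int(G-G_\vartheta)(t-s)\mu(s)\,ds\le\int_0^\vartheta\frac{\lambda\sqrt{2u}}u\,du=2.\tag{2.7}$$

For $t\ge-\lambda$, the discarded points contribute at most $c\lambda^2e^{-\lambda}\le c$ to $\sum_jG(t-t_j)$.

*Step 3: the estimates.* Taking $t=u=h$ in (2.6) gives the first bound in (2.2). Taking $t=t_j$ and $u=\vartheta$ gives $\sum_{i\ne j}G(t_j-t_i)\le\lambda+G(\vartheta)$, which is the second.

Suppose that $t=-k\Delta\ge-\lambda$ and $e^t\ge\cos\varphi$. Then $\mu=1/\Delta$ on $(t,0)$, so $t=t_k$ is a node. A reporting time in $[-\lambda,0]$ other than a node therefore satisfies $e^t<\cos\varphi$. This forces $\varphi=\lambda\Delta/\pi$ and $U(t)=\lambda$. If instead $\Delta\le\lambda^{-2}$, then every $t\le0$ satisfies

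$$U(t)\ge U(0)=\lambda-\lambda^2\Delta/\pi^2\ge\lambda-1.$$

In both cases, (2.6) and (2.7) give $\sum_{j\le J}G_\vartheta(t-t_j)\ge\lambda-4\log\lambda-c$. Omitting one term costs at most $G(\vartheta)$. This proves (2.3). ∎

**Lemma 2.4.** *For $C\in\mathcal P_1$ and any $\lambda\ge2$, the weights (1.4) satisfy*

$$|1-W|\le\sqrt2\,e^{-Z},\qquad\Big|\sum_jw_j\log\frac{C(t_j)}{C(h)}\Big|\le\pi e^{-Z},\qquad\sum_j|w_j|e^{-t_j}\le c\lambda^4e^{\lambda-Z}.$$

**Proof.** The map $\zeta=\tanh((h-t)/2)$ takes $\Omega_1$ onto the unit disc. Let $B_0(\zeta)=\prod_j(\zeta_j-\zeta)/(1-\zeta_j\zeta)$, so that $B_0(0)=e^{-Z}$. Note that

$$\frac{\zeta_i-\zeta_j}{1-\zeta_i\zeta_j}=\tanh\frac{t_j-t_i}2.$$

For $F$ in the Hardy space $H^2$, the residue theorem therefore gives

$$F(0)-\sum_jw_jF(\zeta_j)=\frac{e^{-Z}}{2\pi i}\oint_{|\zeta|=1}\frac{F(\zeta)(1-\zeta)}{\zeta B_0(\zeta)}\,d\zeta.$$

The right side has modulus at most $\sqrt2e^{-Z}\|F\|_{H^2}$. The choice $F=1$ gives the first claim.

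Next take $F=\log(C(t)/C(h))$. Since $F(0)=0$ and $|\operatorname{Im}F|<\pi/2$, we have $\|F\|_{H^2}\le\pi/\sqrt2$. This gives the second claim.

Finally, (1.4) and (2.2) give

$$|w_j|\le\frac{8e^{2(t_j-h)}e^{-Z}}{\zeta_jP_j(t_j)}\le c\lambda^2e^{\lambda-Z}e^{2t_j}.$$

The separation of the nodes gives $\sum_je^{t_j}\le c\lambda^2$, and the third claim follows. ∎

For the lower bound we change the clock of an outbreak by an amount that vanishes at the nodes. We must first show that the result is again an outbreak of the same class. Let $f_0$ be the function $f$ corresponding to $p=p_0$. Set

$$k=\lceil m\rceil,\qquad M=2k+3,\qquad\chi(y)=\frac{y^M}{(1+y)^{M+4}}.$$

**Lemma 2.5.** *Under condition B or C, there is $\alpha\in(0,1]$, depending only on the class, with the following property. Let $(y_j)$ be any finite or infinite sequence of positive numbers with $\sum_jy_j\le1$, and put*

$$B(y)=\prod_j\frac{y-y_j}{y+y_j},\qquad V=\alpha\chi B,\qquad f=\frac{f_0}{1+f_0V'}.$$

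*Then $|f_0V'|\le1/2$ on $(0,\infty)$, and $f$ satisfies the same condition.*

**Proof.** Let $\mathcal W$ be the space of Laplace transforms $\widehat q$ of real functions $q$ on $(0,\infty)$ for which

$$\|\widehat q\|=\operatorname*{ess\,sup}_{\xi>0}(1+\xi)^m|q(\xi)|<\infty.$$

This space is complete. Since $m>1$, splitting a convolution integral at its midpoint gives $\|F_1F_2\|\le c\|F_1\|\|F_2\|$. Also, $|F(y)|\le c\|F\|$ for $\operatorname{Re}y\ge0$.

The product $B$ is analytic off $(-\infty,0]$. For $\operatorname{Re}y\ge0$ and $y\ne0$, each factor has modulus at most one, and its derivative of order $i\ge1$ has modulus at most $2\,i!\,y_j|y|^{-i-1}$. By Leibniz's rule,

$$|B^{(i)}(y)|\le c|y|^{-i}(1+|y|^{-1})^i,\qquad 0\le i\le k+1.$$

Thus $|V^{(i)}|\le c\alpha|y|^{M-2i}$ for $|y|\le1$, and $|V^{(i)}|\le c\alpha|y|^{-4-i}$ for $|y|\ge1$.

Fix $u\in[0,3]$ and put $F=y^uV'$. In the closed right half-plane, $F$ and its first $k$ derivatives are bounded by $c\alpha\min\{|y|,|y|^{-2}\}$. In particular, $s\mapsto F(is)$ is of class $C^k$, with integrable derivatives. Laplace inversion gives $F=\widehat q$, where

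$$q(\xi)=\frac1{2\pi}\int_{\mathbb R}F(is)e^{is\xi}\,ds.$$

Integrating by parts $k$ times yields

$$\|y^uV'\|\le c\alpha,\qquad0\le u\le3.\tag{2.8}$$

Under condition B, $f_0=\beta-\gamma y-\beta\widehat p_0$ and $\widehat p_0\in\mathcal W$. By (2.8), both $f_0V'$ and $f_0^2V'$ have norm at most $c\alpha$. For small $\alpha$, a Neumann series gives

$$f_0-f=\frac{f_0^2V'}{1+f_0V'}=\beta\widehat q,\qquad\|\widehat q\|\le c\alpha.$$

Since $\widehat q(y)=O(y^2)$ as $y\downarrow0$ and $m>2$, we have $\int q=\int\xi q=0$. For small $\alpha$, we also have $|q|\le\varepsilon p_0$. Thus $p=p_0+q$ is an admissible density, and it generates $f$.

Under condition C, $f_0=y(1-y^a)$. By (2.8), both $f_0V'$ and $f_0^2V'/y$ have norm at most $c\alpha$. Hence $(f-f_0)/y=\widehat q$, with $\|\widehat q\|\le c\alpha$ and $\int q=\widehat q(0)=0$. It follows that

$$1-\frac{f(y)}y=\int_0^\infty(1-e^{-\xi y})(p_0+q)(\xi)\,d\xi.$$

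Since $(1+\xi)^{-2}\le\xi^{-1-a}$, a small $\alpha$ gives $|q|\le\varepsilon p_0$. Finally, $f(1)=0$.

In both cases $|f_0V'|\le c\alpha\le1/2$ for small $\alpha$. ∎

**Lemma 2.6.** *Let $\{t_j\}$ be a finite or infinite set of nonpositive times containing zero, with $Z<\infty$. For every $n>0$, each of $\mathcal S$ and $\mathcal R$ contains curves $C$ and $\widetilde C$, with the same $N$ and with $C$ corresponding to $p_0$, such that $C(0)=\widetilde C(0)=n$ and*

$$\log\frac{C(h)}{\widetilde C(h)}\ge c^{-1}(1+Z)^{-c}e^{-Z}.\tag{2.9}$$

*They satisfy $\widetilde C(t+\sigma(t))=C(t)$ for a function $\sigma$ with $|\sigma|\le1$ and $|\sigma'|\le1/2$. For $t\le0$, one has $C'/C\ge1/2$, $|C''/C'|\le c$, and*

$$\Big|\log\frac{\widetilde C(t)}{C(t)}\Big|\le2|\sigma(t)|\le2e^tP(t),\qquad|\sigma'(t)|\le ce^t\Big(P(t)+\sum_iP_i(t)\Big).\tag{2.10}$$

**Proof.** Write $f_0=y(1-b_0)$. Choose a small constant $\kappa_0\le1$ such that $b_0\le1/2$ on $(0,\kappa_0]$. Let $Y'=f_0(Y)$ with

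$$Y(h)=\kappa:=\kappa_0(1+Z)^{-1/a}.$$

For $t\le h$ we have $1/2\le(\log Y)'\le1$. Lemma 2.2 therefore gives $\int_{-\infty}^hb_0(Y)\,dt\le c\kappa^a$.

Put $y_j=Y(t_j)$ and $u_j=\log(\kappa/y_j)$. Then $u_j\ge h_0/2$ and $0\le h-t_j-u_j\le c\kappa^a$. By (2.1), $|G'|/G\le c$ on $[h_0/2,\infty)$. Hence

$$\sum_jG(u_j)\le e^{c\kappa^a}Z\le Z+c,\qquad\sum_jy_j\le\frac\kappa2\sum_jG(u_j)\le1,$$

provided that $\kappa_0$ is small enough.

Apply lemma 2.5 and put $\sigma=V\circ Y$. Then $|\sigma|\le1$ and $|\sigma'|=|(f_0V')(Y)|\le1/2$. The function defined by $\widetilde Y(t+\sigma(t))=Y(t)$ solves $\widetilde Y'=f(\widetilde Y)$. Set $N=n/Y(0)$, $C=NY$ and $\widetilde C=N\widetilde Y$. Since $\sigma(0)=0$, we have $\widetilde C(0)=n$.

Given $t$, let $t^*+\sigma(t^*)=t$. Then $\widetilde C(t)=C(t^*)$. Moreover, $t-t^*$ has the sign of $\sigma(t)$, and

$$\tfrac23|\sigma(t)|\le|t-t^*|\le2|\sigma(t)|.$$

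At $t=h$ this gives

$$\log\frac{C(h)}{\widetilde C(h)}\ge\frac{\sigma(h)}3=\frac\alpha3\chi(\kappa)\exp\Big(-\sum_jG(u_j)\Big),$$

which proves (2.9). The first inequality in (2.10) follows from $C'/C\le1$.

The $j$th factor of $B(Y(t))$ is $\tanh\frac12(\log Y(t)-\log Y(t_j))$. Its modulus is at most $\tanh(|t-t_j|/2)$, and its derivative is at most $1/2$ in modulus. For $t\le0$, we have $\chi(Y(t))\le e^t$ and $|(\chi\circ Y)'(t)|\le ce^t$. These bounds give the rest of (2.10). Finally, $C''/C'=f_0'(Y)$ is bounded. ∎

### 2.2. Analysis in the noise-free case

Take all reporting times as nodes. Then

$$Z=\sum_{k\ge0}G(h+k\Delta)<\infty.$$

By (2.5) with $\varphi=\pi/2$, we have $E(\infty)=\Delta^{-1}\int_0^\infty G(h+s)\,ds$. Comparing the sum with the integral gives $0\le Z-E(\infty)\le G(h_0)$.

Suppose that $C,\widetilde C\in\mathcal P_1$ have the same counts $d_k$. The function $\tanh(\frac14\log(\widetilde C/C))$ has modulus less than one in $\Omega_1$ and vanishes at every node. By the Schwarz lemma, its modulus at $h$ is at most $P(h)=e^{-Z}$.

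Conversely, the two curves of lemma 2.6 agree at every node, by (2.10). Restoring the time scale, we have proved the following.

**Theorem 2.7 (Exact data).** *Let $rh\ge h_0$, and define $Z$ by*

$$e^{-Z}=\prod_{k\ge0}\tanh\frac{r(h+k\Delta)}2.$$

*Then $|Z-E(\infty)|\le c$. Any two curves in $\mathcal P_r$ with the same counts $d_k$, $k\ge0$, satisfy*

$$|\log(\widetilde C(h)/C(h))|\le4\operatorname{artanh}e^{-Z}.$$

*For every $n>0$, each of $\mathcal S$ and $\mathcal R$ contains two curves with the same $N$, the same counts $d_k$ and $C(0)=n$, for which (2.9) holds.*

### 2.3. Optimal rates for noisy data

The function $E(\lambda)$ is nondecreasing and concave, with $E(0)=0$ and $E(\lambda)\le\lambda$. Hence $|E(\lambda)-E|\le E|\lambda-\ell|/\ell$. Since $\log(2+x)/x$ decreases, (2.2) gives

$$|Z-E|\le c\log(2+E)\quad\text{whenever}\quad|\lambda-\ell|\le c\log(2+\ell).\tag{2.11}$$

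*Upper bound.* Choose $\lambda$ as in (1.5), so that $\lambda^4e^\lambda\delta\le c$. If $Z<2$, every loss is at most $e^2e^{-Z}$. If $Z\ge2$, lemma 2.4 gives $W\ge1/2$ and

$$\Big|\log\frac{\widehat C}{C(h)}\Big|\le2\pi e^{-Z}+2\sum_j|w_j|\,\Big|\log\frac{X_j}{C(t_j)}\Big|.\tag{2.12}$$

In case (D), each logarithm on the right has modulus at most $2\delta$.

In case (P), $X_j-1$ is Poisson with mean $x=C(t_j)$. Thus $\mathbb E(X_j/x)=1+1/x$ and $\mathbb E(x/X_j)=1-e^{-x}$. The inequality $\log^2u\le u+1/u-2$ and lemma 2.1 give

$$\mathbb E\Big|\log\frac{X_j}{C(t_j)}\Big|\le C(t_j)^{-1/2}\le\delta e^{-t_j}.$$

By the last estimate in lemma 2.4, the loss in case (D) and the expected loss in case (P) are at most $ce^{-Z}$. By (2.11), this is at most $c(1+E)^ce^{-E}$.

*Stability.* Suppose that $C,\widetilde C\in\mathcal P_1$ differ by at most $\Theta\delta n$ at all reporting times, where $\Theta\ge1$. If $\Theta\delta\le1/2$, lemma 2.1 gives

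$$|\log(\widetilde C(t_j)/C(t_j))|\le2\Theta\delta e^{-t_j}.$$

Applying lemma 2.4 to both curves gives $L(\widetilde C(h),C(h))\le c\Theta e^{-Z}$. If $\Theta\delta>1/2$, then $L\le1\le2\Theta e^{-E}$, because $E\le\ell$.

*Lower bound.* Apply lemma 2.6 to the nodes of lemma 2.3, with $\lambda$ to be chosen below. We claim that the counts of the two curves satisfy

$$|\widetilde d_k-d_k|\le c\lambda^9e^{-\lambda}d_k\quad\text{for all }k.\tag{2.13}$$

Suppose first that $\Delta>\lambda^{-2}$. At every reporting time, $e^tP(t)\le c\lambda^4e^{-\lambda}$. Indeed, $P$ vanishes at the nodes, the factor $e^t$ suffices for $t<-\lambda$, and (2.3) covers the remaining times. Hence (2.10) gives

$$|\widetilde d_k-d_k|\le c\lambda^4e^{-\lambda}C(-k\Delta).$$

Since $d_k\ge(1-e^{-\Delta/2})C(-k\Delta)\ge c^{-1}\lambda^{-2}C(-k\Delta)$, estimate (2.13) follows.

Suppose next that $\Delta\le\lambda^{-2}$. Then (2.3), (2.10) and $J\le4\lambda^3$ give

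$$|\sigma|+|\sigma'|\le c\lambda^9e^{-\lambda}\quad\text{on }(-\infty,0].$$

For $t\le0$, the point $t^*$ in the proof of lemma 2.6 is also nonpositive, and

$$\widetilde C'(t)=\frac{C'(t^*)}{1+\sigma'(t^*)}.$$

Since $|C''/C'|\le c$, we obtain $|\widetilde C'(t)/C'(t)-1|\le c\lambda^9e^{-\lambda}$. Integration proves (2.13).

Now take $\lambda=\ell+9\log(2+\ell)+c_1$, with a constant $c_1$ large enough that

$$|\widetilde d_k-d_k|\le\frac{\delta}{100}\,d_k.\tag{2.14}$$

By (2.9) and (2.11),

$$D:=L(\widetilde C(h),C(h))\ge c^{-1}(1+E)^{-c}e^{-E}.\tag{2.15}$$

In case (D), the data $\widetilde d$ are admissible for both curves. Since $L$ is a metric, every forecast has loss at least $D/2$ for one of them.

In case (P), the Kullback–Leibler divergence between the two laws is at most

$$\sum_k\frac{(\widetilde d_k-d_k)^2}{d_k}\le10^{-4}.$$

Their total variation distance is therefore at most $0.01$. By the two-point argument [16], the two expected losses of any forecast sum to at least $0.99D$.

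These estimates prove the main theorem.

**Theorem 2.8 (Noisy data).** *Let $\Delta>0$, $0<\delta\le1/e$ and $rh\ge h_0$, and let the noise be of type (D) or (P). Let $\mathcal M\subset\mathcal P_r$ contain a class $\mathcal S$ or $\mathcal R$; in particular, $\mathcal M$ may be $\mathcal A_r$, $\mathcal S$ or $\mathcal R$. Then, with $E$ given by (1.6),*

$$c^{-1}(1+E)^{-c}e^{-E}\le\operatorname{err}(\mathcal M)\le c(1+E)^ce^{-E}.$$

*The forecast (1.5) satisfies the upper bound on all of $\mathcal P_r$.*

*Moreover, if $C,\widetilde C\in\mathcal P_r$ differ by at most $\Theta\delta C(0)$ at every reporting time, with $\Theta\ge1$, then*

$$L(\widetilde C(h),C(h))\le c\,\Theta(1+E)^ce^{-E}.\tag{2.16}$$

*The constants in the upper bounds depend only on $h_0$. The constant in the lower bound also depends on $\varepsilon$, $p_0$ and, for $\mathcal S$, on $\beta/\gamma$.*

**Corollary 2.9 (Forecasting horizon).** *Fix a class as in theorem 2.8, and put*

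$$\Lambda=\frac2{r\Delta}\sin\min\Big\{\frac\pi2,\frac{r\Delta}\pi\log\frac1\delta\Big\}.$$

*Along any sequence of values of $(\delta,\Delta,h)$ with $\delta\le1/e$ and $rh\ge h_0$, the minimax error tends to zero if and only if $rh-\log\Lambda\to-\infty$.*

**Proof.** By theorem 2.8, the error tends to zero exactly when $E\to\infty$. Since $x\le\arcsin x\le\pi x/2$ on $[0,1]$, we have $\Lambda e^{-rh}\le E\le\frac\pi2\Lambda e^{-rh}$. ∎

## 3. Inverse problems in epidemiology

### 3.1. Forecasting from the Richards equation

The increasing solutions of $C'=\rho C(1-(C/K)^a)$ are

$$C(t)=K\big(1+e^{-a\rho(t-t_*)}\big)^{-1/a}.$$

If $0<a\le2$ and $0<\rho\le r$, the expression in parentheses has argument less than $a\pi/2$ in modulus throughout $\Omega_r$. Hence $C\in\mathcal P_r$. Finite sums of such curves, with arbitrary onset times, also belong to $\mathcal P_r$.

The following result supports the goodness-of-fit stopping criterion of [14]. It requires neither a correct model nor accurate parameters.

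**Corollary 3.1.** *Let $C\in\mathcal P_r$ be observed with Poisson noise, with $n\ge e^2$ and $rh\ge h_0$, and let $\Theta\ge1$. The following holds with probability at least $1-\Theta^{-2}$. Every $\widetilde C\in\mathcal P_r$ that is within $\Theta\sqrt n$ of all reported cumulative counts satisfies*

$$L(\widetilde C(h),C(h))\le c\,\Theta(1+E)^ce^{-E}.$$

**Proof.** By Kolmogorov's maximal inequality, all reported cumulative counts are within $\Theta\sqrt n$ of their means with the stated probability. Apply (2.16) with $2\Theta$. ∎

Thus any algorithm that finds such a fit gives a forecast with the optimal exponent. A narrow uncertainty band, however, is not justified by a good fit.

**Remark 3.2.** Take the pair in (2.14) from the class $\mathcal R$, so that $C$ is an exact Richards curve. Suppose that, with probability at least $0.95$ under $C$, a forecast interval both contains $C(h)$ and has logarithmic length less than the number $D$ in (2.15). On that event it misses $\widetilde C(h)$. The total variation bound then shows that its coverage under $\widetilde C$ is at most $0.06$. This applies to every interval procedure, including the parametric bootstrap. For fixed $\Delta$ and $h$, the number $D$ stays bounded away from zero as $n\to\infty$.

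### 3.2. Application to the SIRD model

The SIRD model of [14] is

$$S'=-\frac{\beta SI}{N-D},\qquad I'=\frac{\beta SI}{N-D}-\gamma I,\qquad R'=(1-\nu)\gamma I,\qquad D'=\nu\gamma I,$$

where $D$ now denotes deaths. Its incidence is divided by the living population, so it is not written in the form (1.1). The upper bounds still apply.

**Proposition 3.3.** *Let $\beta>\gamma>0$ be constant and let $0<\nu<1/2$. For an outbreak tending to $(N,0,0,0)$ as $t\to-\infty$, the curve $C=N-S$ belongs to $\mathcal P_{\beta-\gamma}$.*

**Proof.** Put $\rho=\beta-\gamma$ and $y=D/(\nu N)$. Integrating $dS/dD$ gives

$$C=N\Phi(y),\qquad\Phi(y)=1-(1-\nu y)^{\beta/(\nu\gamma)},\qquad y'=\gamma(\Phi(y)-y).$$

Hence $y=ve^{\rho t}+O(e^{2\rho t})$ as $t\to-\infty$, for some $v>0$, and

$$y(t)=\int_0^\infty\gamma e^{-\gamma s}\Phi(y(t-s))\,ds.$$

On the disc $|1-y|\le1$, the number $1-\nu y$ has positive real part and modulus at most one. Therefore $\Phi$ is analytic there, maps the disc into itself, and satisfies $|\Phi'|\le\beta/\gamma$.

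Iterate the integral equation from $y^{(0)}=1-\exp(-ve^{\rho t})$. The iterates are analytic in $\Omega_\rho$ and take values in the disc. As in lemma 2.1, they converge to $y$ on $\mathbb R$, now with weight $e^{2\rho t}$ and factor $q=\beta/(\gamma+2\rho)<1$. By Vitali's theorem, $C/N$ extends to a nonconstant analytic map of $\Omega_\rho$ into the disc. Its real part is therefore positive. ∎

## 4. Conclusions and discussion

Formula (1.6) gives the optimal forecasting exponent for mass-action outbreaks observed at equally spaced times. When $r\Delta\log(1/\delta)$ is small, noise limits the forecast. Once this quantity reaches $\pi^2/2$, only more frequent reporting improves the exponent. For Poisson counts and a doubling time of three days, weekly reporting reaches this point at about 450 cases, whereas daily reporting does not reach it at any realistic count. These figures concern the exponent only. We have not optimized the constants in (1.7) or tested (1.5) numerically.

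The upper bounds assume time-independent dynamics and exponential emergence. They do not cover future interventions, an arbitrary transmission rate $\beta(t)$, or the subexponential version of the Richards equation also used in [14]. Start-up transients and random transmission are covered only insofar as they can be treated as noise.

The lower bounds remain valid in every larger class, and so they also constrain methods that learn the model from the outbreak's own record. Their proof uses power-law tails. A known parametric model, or a uniform light-tail assumption on susceptibility, may allow better forecasts. We leave open the analogue of (1.6) under such a tail assumption.
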